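# Recovering the wave speed of the stochastic wave equation from a single snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic wave equation with Riesz noise of unknown intensity is observed at one time on a bounded $k$-dimensional window in $\mathbb R^d$. We determine when this snapshot reveals the wave speed. It never does if $2k<d+2$. If $2k>d+2$, it does as soon as the window is wider than the base of a backward light cone. The critical case $2k=d+2$, which includes the plane, is governed by an explicit functional $\kappa$ of the window and the speed. Where $\kappa>1$, the speed can be recovered exactly. Where $0<\kappa<1$, the laws are pairwise singular, yet every estimator fails at almost every speed, and the posterior has local dimension $1-\kappa$. In both recoverable regimes the minimax rate from $N$ point evaluations is $N^{-(1-d/(2k))}$.

*Keywords:* Stochastic wave equation, Fixed-domain asymptotics, Microergodicity, Minimax rate, Multiplicative chaos

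## 1 Introduction

We ask whether one snapshot $u(t,\cdot)$ of the solution to
$$
\begin{cases}
\partial_{tt}^2u=\vartheta\Delta u+\sigma\dot W_\beta\quad\text{on }[0,\infty)\times\mathbb R^d,\qquad u(0,\cdot)=\partial_tu(0,\cdot)=0,\\
\mathbb E[\dot W_\beta(t,x)\dot W_\beta(t',x')]=\delta_0(t-t')|x-x'|^{-\beta},
\end{cases}\tag{1.1}
$$
seen through a bounded window, determines the wave speed $\vartheta>0$ when the noise level $\sigma>0$ is unknown. The time $t>0$ and the exponent $\beta\in(0,2\wedge d)$ are known.

Wave speeds have been estimated from Fourier modes by Liu and Lototsky [13], from local measurements by Ziebell [24], and from point values in one dimension by Markussen [14] and Assaad, Gamain and Tudor [2]. Tiepner, Trabs and Ziebell [20] treat (1.1) in every dimension with $\sigma=1$. Their spatial variation uses a snapshot along a line, and for general $\sigma$ it identifies only the ratio $\sigma^2t/\vartheta$. Their covariance formula, however, contains the factor
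$$
1-\operatorname{sinc}(R|\omega|),\qquad R:=2t\sqrt\vartheta .
$$
The sinc term vanishes in their limit. It is a faint echo at distance $R$, the largest distance at which two backward light cones meet. Any separation of $\vartheta$ from $\sigma$ has to locate this echo.

This is a problem of fixed-domain asymptotics, where a parameter is called microergodic if different values give mutually singular laws (Stein [19]). For the Matérn range the answer depends on the dimension; see Zhang [23], Anderes [1] and Pillai [16]. Castruccio [6] identifies and estimates all microergodic parameters of spectral densities with a power-law expansion, but excludes oscillating terms. Such terms can make singularity depend on the window [19]. Bevilacqua et al. [4] treat them, for generalised Wendland covariances, when they are too weak to be seen.

Let the window $D$ be a domain in a $k$-dimensional subspace. We find three regimes.

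- If $2k<d+2$, the laws with the same $\sigma^2/\vartheta$ are equivalent. This covers a line in any dimension and a plane in $\mathbb R^3$.
- If $2k>d+2$, every $R<\operatorname{diam}D$ can be recovered. This covers a solid window in any dimension $d\ge3$.
- If $2k=d+2$, the laws with $R<\operatorname{diam}D$ are pairwise singular, but recovery needs a larger window.

For $k=d=2$ the threshold is $\kappa(R)=1$, where
$$
\kappa(R)=\frac1{16\pi R^2}\cdot\frac1{2\pi}\int_{\mathbb S^1}|D\cap(D+R\theta)|\,\mathrm d\theta .\tag{1.2}
$$
A disc thus gives singular laws once its radius exceeds $R/2$, whereas recovery needs a radius of about $4.33R$, whatever $\beta$ and $\sigma$ are. Below the threshold, $\kappa$ still has an exact meaning. It is the critical Hausdorff dimension of a recoverable parameter set, and the posterior has local dimension $1-\kappa$. Above the threshold, and for $2k>d+2$, we construct rate-optimal estimators from grid data.

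The closest precedent for the threshold is due to Davis and Monroe [7], who add a square-root drift with a random starting time to a Brownian motion; see also Yaskov [22]. That problem belongs to Kahane's theory of Gaussian multiplicative chaos [11], which Shamov [17] describes through randomised shifts. Lev, Peled and Peres [12] give further thresholds for almost sure recovery. In these detection problems the unknown enters the mean, whereas here it enters the covariance. Our impossibility proof adapts the truncated second moment argument of Berestycki [3] to quadratic log-likelihoods.

Section 2 describes the model and Section 3 the windows on which the echo is invisible. Section 4 treats discrete observations and Section 5 exact recovery. All proofs are in Section 6.

**Notation.** We write $\hat g(\xi)=\int e^{-\mathrm ix\cdot\xi}g(x)\,\mathrm dx$. A stationary field on $\mathbb R^k$ has spectral density $f$ if its covariance is $(2\pi)^{-k}\int e^{\mathrm ix\cdot\xi}f(\xi)\,\mathrm d\xi$. The Fourier multiplier with symbol $m$ is $T_m$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_p$ the Schatten norm and $\langle\cdot,\cdot\rangle$ the Hilbert–Schmidt product. A *cell of generation $n$* is an interval $[le^{-n},(l+1)e^{-n})$ with $l\in\mathbb Z$. A term is *negligible* if it is $O(e^{-Mj})$ for every $M$. Implicit constants do not depend on $\lambda,j,J,n,N$, and they are uniform for radii $r,r',R,R'$ in compact subsets of $(0,\infty)$.

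## 2 The SPDE model

By [20, Proposition 2.1], $u(t,\cdot)$ is a centred stationary Gaussian field on $\mathbb R^d$ whose spectral density is a constant multiple of
$$
\frac{\sigma^2t}{\vartheta}\big(1-\operatorname{sinc}(R|\omega|)\big)|\omega|^{\beta-d-2}.\tag{2.1}
$$
We use its continuous version. Fix $1\le k\le d$ and identify $\mathbb R^k$ with a subspace of $\mathbb R^d$. The window $D\subset\mathbb R^k$ is non-empty, bounded, open and connected, with $|\partial D|=0$. Put
$$
p=d-k,\qquad s=\frac{k+2-\beta}2,\qquad q=1+\frac p2,\qquad \phi=\frac{p\pi}4,\qquad b=2^{p/2}\frac{\Gamma(s+p/2)}{\Gamma(s)} .
$$
Then $2s>k$ and $q\ge1$, and the critical case $2k=d+2$ is $q=k/2$.

**Proposition 2.1.** *The restriction of $u(t,\cdot)$ to $\mathbb R^k$ has spectral density $af_R$, where $a=c_{\beta,d,k}\,\sigma^2t/\vartheta$ for a constant $c_{\beta,d,k}>0$ and*
$$
f_R(\xi)=|\xi|^{-2s}\big(1-h(R|\xi|)\big).
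$$
*As $\rho\to\infty$,*
$$
h(\rho)=b\rho^{-q}\sin(\rho+\phi)+O(\rho^{-q-1}),\qquad h'(\rho)=b\rho^{-q}\cos(\rho+\phi)+O(\rho^{-q-1}).\tag{2.2}
$$
*Moreover, $f_R(\xi)\gtrsim(1+|\xi|)^{-2s}$ and $\|f_R\|_{L^1}+\|\partial_Rf_R\|_{L^1}\lesssim1$.*

Let $P_{a,R}$ be the law of $(u(t,x))_{x\in D}$. The map $(\sigma,\vartheta)\mapsto(a,R)$ is a bijection and $\vartheta=R^2/(4t^2)$, so we state all results for $R$. They apply equally when $\sigma$ is known and both $t$ and $\vartheta$ are unknown.

For real $\chi\in L^2(\mathbb R^k)$ define
$$
g_\chi(x)=\int\chi(y)\chi(y-x)\,\mathrm dy,\qquad
\kappa_\chi(r)=\frac{b^2}{8(2\pi)^kr^{2q}}\int_{\mathbb S^{k-1}}g_\chi(r\theta)\,\mathrm d\theta,\qquad \kappa:=\kappa_{\mathbf 1_D}.
$$
The function $\kappa$ is continuous, is positive exactly on $(0,\operatorname{diam}D)$, and equals (1.2) for $k=d=2$. If $\chi\to\mathbf 1_D$ in $L^2$, then $\kappa_\chi\to\kappa$ locally uniformly.

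**Remark 2.2.** The following heuristic explains the three regimes. The frequencies $|\xi|\asymp e^j$ contribute about $e^{j(k-2q)}$ to the variance of the log-likelihood ratio between an echo at $r$ and no echo. In the critical case each such band contributes $2\kappa(r)$, and its contributions at $r$ and $r'$ decorrelate when $|r-r'|\gg e^{-j}$. After $J$ bands, the matched filter is about $2\kappa J$ at the true radius. Its maximum over $e^J$ false radii is about $2\sqrt\kappa\,J$. The true radius therefore stands out when $\kappa>1$.

## 3 Thin and small windows

**Proposition 3.1.** *If $2k<d+2$, or if $R\wedge R'>\operatorname{diam}D$, then $P_{a,R}$ and $P_{a,R'}$ are equivalent.*

In particular, a known noise level is indispensable for estimating $\vartheta$ from a snapshot on a bounded segment. The first case rests on the criterion of Skorokhod and Yadrenko [18]. We do not decide the boundary case $R\wedge R'=\operatorname{diam}D$ for $2k\ge d+2$.

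## 4 Estimation from discrete observations

We observe $u(t,x)$ for $x\in D\cap\lambda\mathbb Z^k$ and set $J=\lfloor\log(1/\lambda)\rfloor-2$. Fix a non-zero taper $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$. Fix also $0\le w\in C_c^\infty((e^{-1},e))$ with $\sum_{j\in\mathbb Z}w(e^{-j}\rho)=1$ for $\rho>0$, so that $\int w(\rho)\,\mathrm d\rho/\rho=1$. We correlate the tapered periodogram with an echo at distance $r$, one frequency band at a time:
$$
U(\xi)=\lambda^k\sum_{x\in\lambda\mathbb Z^k}\chi(x)u(t,x)e^{-\mathrm ix\cdot\xi},\qquad
m_{j,r}(\xi)=-\frac{b}{r^{q}|\xi|^{k/2}}\,w(e^{-j}|\xi|)\sin(r|\xi|+\phi),
$$
$$
Z_j(r)=\frac1{2(2\pi)^k}\int|\xi|^{2s}|U(\xi)|^2m_{j,r}(\xi)\,\mathrm d\xi,\qquad1\le j\le J.
$$
With $S_j=\{e^{j-1}\le|\xi|\le e^{j+1}\}$, we estimate the amplitude by
$$
\hat a=\frac1{\|\chi\|_{L^2}^2|S_j|}\int_{S_j}|\xi|^{2s}|U(\xi)|^2\,\mathrm d\xi\qquad\text{for }j=\lfloor J/2\rfloor .
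$$
Finally, let
$$
A_j=e^{j(k/2-q)},\qquad\varepsilon_j=e^{-j}+\lambda e^j,\qquad\Psi(x)=\int_0^\infty w(\rho)\rho^{k/2-q-1}\cos(x\rho)\,\mathrm d\rho .
$$
Note that $\sum_{j=1}^J\varepsilon_j\lesssim1$ and that $\Psi$ is a Schwartz function.

**Lemma 4.1.** *The expectation $\mu_j(r,R)=\mathbb E_{1,R}[Z_j(r)]$ satisfies*
$$
\begin{aligned}
\mu_j(r,R)&=A_j\big(2\kappa_\chi(r)\Psi(e^j(R-r))+O(\varepsilon_j)\big),\\
\partial_R\mu_j(r,R)&=e^jA_j\big(2\kappa_\chi(r)\Psi'(e^j(R-r))+O(\varepsilon_j)\big).
\end{aligned}
$$

**Lemma 4.2.** *Let $\bar Z_j(r)=Z_j(r)/a-\mu_j(r,R)$. There is a constant $j_0$ such that the following hold.*

1. *$P_{a,R}(|\bar Z_j(r)|>x)\lesssim e^{-x}$ for $j_0<j\le J$ and $x\ge0$.*
2. *Let $2k=d+2$ and let $\mathcal J\subset(j_0,J]$ consist of $n$ consecutive integers. For $y\in[0,1]$ and $x\ge0$,*
$$
P_{a,R}\Big(\Big|\sum_{j\in\mathcal J}\bar Z_j(r)\Big|\ge2y\kappa_\chi(r)n-x\Big)\le\exp\big(-y^2\kappa_\chi(r)n+x+O(\sqrt n)\big).
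$$
3. *$P_{a,R}(|\hat a/a-1|>\epsilon)\lesssim e^{-J/2}$ for each fixed $\epsilon>0$.*

In the critical case, a false radius close to $R$ shares the low bands with $R$. We therefore test blocks of the highest bands. For a fixed $y\in(0,1)$, let $\mathfrak n(r)$ be the largest positive integer $n\le J-\sqrt J$ such that
$$
\sum_{J-n<j\le J}Z_j(r)<2y\,\hat a\,\kappa_\chi(r)\,n,\tag{4.1}
$$
and let $\mathfrak n(r)=0$ if there is none. Small values of $\mathfrak n(r)$ indicate an echo at $r$.

**Proposition 4.3.** *Let $2k=d+2$, let $\Theta\subset(0,\infty)$ be compact and let $0<\gamma<\min_\Theta\kappa$. One can choose $\chi$, $y$ and $\epsilon,c>0$ such that, with $\Omega_J=\{|\hat a/a-1|\le\epsilon\}$, for large $J$, all $r\in\Theta$ and all integers $1\le n_0\le J/2$ and $n\ge n_0$,*
$$
P_{a,R}(\mathfrak n(r)\ge n_0,\ \Omega_J)\lesssim e^{-cn_0}\qquad\text{if }|r-R|\le e^{-J},\tag{4.2}
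$$
$$
P_{a,R}(\mathfrak n(r)<n_0,\ \Omega_J)\lesssim e^{-\gamma n}\qquad\text{if }|r-R|\ge e^{n-J}.\tag{4.3}
$$

Minimising $\mathfrak n$ gives an optimal estimator in the critical case. For $2k>d+2$ a single band suffices, followed by a method-of-moments step.

**Theorem 4.4.** *Let $\Theta$ be a compact interval of positive length. Assume either that $2k>d+2$ and $\Theta\subset(0,\operatorname{diam}D)$, or that $2k=d+2$ and $\Theta\subset\{\kappa>1\}$.*

1. *There are estimators based on $D\cap\lambda\mathbb Z^k$ such that $\hat R_\lambda-R=O_P(\lambda^{k-d/2})$ as $\lambda\to0$, uniformly in $a>0$ and $R\in\Theta$.*
2. *There is $c>0$ such that, for every $a>0$, any $N$ points of $D$ and every estimator $\hat R$ based on the values at these points,*
$$
\sup_{R\in\Theta}P_{a,R}\big(|\hat R-R|\ge cN^{-(1-d/(2k))}\big)\ge c .
$$

The grid has $N\asymp\lambda^{-k}$ points, so the two bounds match. For $k=d$ the rate is $N^{-1/2}$.

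## 5 Exact recovery and the critical window

An estimator is now any measurable function of the whole snapshot on $D$. We call $\Theta\subset(0,\infty)$ *recoverable* if some estimator satisfies $P_{a,R}(\hat R=R)=1$ for all $a>0$ and $R\in\Theta$.

**Theorem 5.1.**

1. *If $2k>d+2$, then $(0,\operatorname{diam}D)$ is recoverable.*
2. *If $2k=d+2$, then every countable union of compact sets $\Theta_i\subset(0,\infty)$ with $\dim_{\mathrm H}\Theta_i<\min_{\Theta_i}\kappa$ is recoverable. In particular, $\{\kappa>1\}$ is recoverable.*
3. *In both cases, $P_{a,R}\perp P_{a',R'}$ whenever $R<\operatorname{diam}D$ and $R'\ne R$.*

For the converse we allow a list of guesses. We write $R\in\mathcal L$ if $R$ lies in one of the cells of the list $\mathcal L$.

**Proposition 5.2.** *Let $2k=d+2$ and $a>0$. Let $\nu$ be a probability measure with compact support in $(0,\infty)$ such that $\nu(I)\lesssim|I|^\delta$ for all intervals $I$. Suppose that $0\le\alpha<\delta-\max_{\operatorname{supp}\nu}\kappa$. For each $n$, let $\mathcal L_n$ be a list of at most $Ce^{\alpha n}$ cells of generation $n$, depending measurably on the snapshot. Then*
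$$
P_{a,R}(R\in\mathcal L_n\text{ for infinitely many }n)=0\qquad\text{for $\nu$-almost every }R.
$$

It follows that the dimension bound in Theorem 5.1 is sharp, even if $a$ is known.

**Theorem 5.3.** *Let $2k=d+2$. For every estimator $\hat R$, every $a>0$ and every $\gamma\in[0,1)$,*
$$
\dim_{\mathrm H}\big\{R:\ \kappa(R)\le\gamma,\ P_{a,R}(\hat R=R)>0\big\}\le\gamma .
$$

**Corollary 5.4.** *Let $2k=d+2$ and let $D$ be convex. Then $\kappa(R_c)=1$ has a unique solution $R_c$, and $R_c<\operatorname{diam}D$. The interval $(0,R_c]$ is recoverable. No sequence of estimators is consistent on a subset of $(R_c,\infty)$ of positive Lebesgue measure, even if $a$ is known.*

Thus, for $R_c<R<\operatorname{diam}D$, the wave speed is microergodic but cannot be estimated consistently. The last theorem measures the uncertainty that remains.

**Theorem 5.5.** *Let $2k=d+2$ and fix $a>0$. Draw $R$ from a prior with a Lebesgue density, and let $\Pi$ be the posterior given the snapshot. Then, almost surely,*
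$$
\lim_{\eta\downarrow0}\frac{\log\Pi([R-\eta,R+\eta])}{\log\eta}=(1-\kappa(R))_+ .
$$

On $\{0<\kappa<1\}$ the posterior is therefore singular with respect to the prior and has no atoms.

## 6 Proofs and auxiliary results

We follow the order of the statements and collect four auxiliary lemmas in Section 6.5. By scaling we take $a=1$; none of the estimators constructed below uses this value. We write $S_j^*=\{e^{j-2}\le|\xi|\le e^{j+2}\}$. For compact $\Theta$, the set $\mathcal G_J$ contains one point of $\Theta$ from each cell of generation $J$ that meets $\Theta$.

### 6.1 Proofs for Section 2

*Proof of Proposition 2.1.* For $p=0$ we have $h=\operatorname{sinc}$, and (2.2) is immediate. For $p\ge1$, write $\omega=(\xi,|\xi|\eta)$ with $\eta\in\mathbb R^p$, integrate (2.1) over the last $p$ coordinates and substitute $v=(1+|\eta|^2)^{1/2}$. This gives the stated form with
$$
h(\rho)=\frac{|\mathbb S^{p-1}|}{c_0\,\rho}\int_1^\infty v^{\beta-d-2}(v^2-1)^{p/2-1}\sin(\rho v)\,\mathrm dv,
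$$
where
$$
c_0=\int_{\mathbb R^p}(1+|\eta|^2)^{-s-p/2}\,\mathrm d\eta=\frac{\pi^{p/2}\Gamma(s)}{\Gamma(s+p/2)} .
$$
For smooth $G$ on $[1,\infty)$ that vanishes for large $v$, Erdélyi's endpoint expansion [8, §2.8] states that
$$
\int_1^\infty e^{\mathrm i\rho v}(v-1)^{p/2-1}G(v)\,\mathrm dv=\Gamma(p/2)G(1)e^{\mathrm i(\rho+\phi)}\rho^{-p/2}+O(\rho^{-p/2-1}).
$$
After a smooth cutoff, the part of our integral away from $v=1$ decays faster than any power of $\rho$, by integration by parts. Since $|\mathbb S^{p-1}|\Gamma(p/2)2^{p/2-1}=(2\pi)^{p/2}$, the expansion of $h$ follows. The amplitude is $O(v^{\beta-k-4})$ at infinity, so we may differentiate under the integral and treat $h'$ in the same way.

For $|\xi|\ge1$ we have $1-h(R|\xi|)\ge1-\sup_{x\ge R}\operatorname{sinc}x>0$. For $|\xi|\le1$ we have $f_R\asymp|\xi|^{\beta-d}\ge1$ if $p=0$. If $p\ge1$, we obtain $f_R\gtrsim1$ by integrating (2.1) over transverse frequencies of length between $1$ and $2$. Finally, $1-\operatorname{sinc}(R|\omega|)$ and its $R$-derivative are $O(1\wedge|\omega|^2)$, which gives the $L^1$ bounds. ∎

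### 6.2 Proofs for Section 3

*Proof of Proposition 3.1.* We apply Lemma 6.2. The function $(f_R-f_{R'})/\hat\psi^2$ is locally integrable and is $O(|\xi|^{-q})$ at infinity. If $2k<d+2$, then $2q>k$. The function then lies in $L^1+L^2$, and $\Sigma_{f_R-f_{R'}}$ is Hilbert–Schmidt.

For the second case, let $K$ be the difference of the two covariance functions, and split (2.1) by a smooth radial cutoff. The low frequencies contribute a smooth function to $K$. The high frequencies contribute terms of the form
$$
\int_{\mathbb S^{d-1}}\int_0^\infty e^{\mathrm i\rho(x\cdot\theta\pm r)}G(\rho)\,\mathrm d\rho\,\mathrm d\theta,\qquad r\in\{R,R'\},
$$
where $G$ is smooth, vanishes near $0$ and equals $\rho^{\beta-4}$ for large $\rho$. Integration by parts shows that these terms are smooth on $\{|x|<R\wedge R'\}$. Hence $K$ agrees on $D-D$ with an even function $K_0\in C_c^\infty(\mathbb R^k)$. By (6.9), $\Sigma_{f_R-f_{R'}}=\Sigma_{\hat K_0}$, which is Hilbert–Schmidt by (6.10). ∎

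### 6.3 Proofs for Section 4

Let $F(\omega)=\sum_{z\in\mathbb Z^k}f_R(\omega+2\pi z/\lambda)$ on the cube $[-\pi/\lambda,\pi/\lambda]^k$, and let $F=0$ elsewhere. The data have the same law as the grid values of a field with spectral density $F$, and $\|F\|_{L^1}+\|\partial_RF\|_{L^1}\lesssim1$. Put $\hat\chi_\lambda(\xi)=\lambda^k\sum_{x\in\lambda\mathbb Z^k}\chi(x)e^{-\mathrm ix\cdot\xi}$. By Poisson summation,
$$
\hat\chi_\lambda(\xi-\omega)=\hat\chi(\xi-\omega)+O(\lambda^M)\tag{6.1}
$$
for every $M$, uniformly for $|\xi|\le1/\lambda$ and $\omega$ in the cube. Note that $S_j^*\subset\{|\xi|\le1/\lambda\}$ for $j\le J$.

*Proof of Lemma 4.1.* We have $\mathbb E|U(\xi)|^2=(2\pi)^{-k}\int|\hat\chi_\lambda(\xi-\omega)|^2F(\omega)\,\mathrm d\omega$ and $|\hat\chi|^2=\hat g_\chi$. Let $\zeta_j=\zeta(e^{-j}\cdot)$ be a smooth cutoff supported in $S_j^*$ and equal to $1$ for $e^{j-3/2}\le|\omega|\le e^{j+3/2}$. By (6.1) and the decay of $\hat\chi$, up to a negligible term,
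$$
\mu_j(r,R)=\frac1{2(2\pi)^{2k}}\iint|\xi|^{2s}m_{j,r}(\xi)\,\hat g_\chi(\xi-\omega)\,\zeta_j(\omega)F(\omega)\,\mathrm d\omega\,\mathrm d\xi .\tag{6.2}
$$
On $S_j^*$ write $F=F_0+F_1$, where
$$
F_0(\omega)=\sum_z|\omega+2\pi z/\lambda|^{-2s},\qquad F_1(\omega)=-|\omega|^{-2s}h(R|\omega|)+O(\lambda^{2s+q}).
$$
The derivatives of order $l$ of $\zeta_jF_0$ are $O(e^{-j(2s+l)})$, and so are those of $\hat g_\chi*(\zeta_jF_0)$. Repeated radial integration by parts against $\sin(r|\xi|+\phi)$ shows that the contribution of $F_0$ to (6.2) is negligible.

For $F_1$ we integrate first in $\xi$, apply Lemma 6.3 with $\tau=2s$, and insert (2.2). Since $|F_1|\lesssim e^{-j(2s+q)}$ on $S_j^*$, this gives
$$
\mu_j(r,R)=4\kappa_\chi(r)\Big(\frac rR\Big)^q\int_0^\infty w(e^{-j}\rho)\rho^{k/2-q-1}\sin(r\rho+\phi)\sin(R\rho+\phi)\,\mathrm d\rho+O(A_j\varepsilon_j).
$$
The product of sines is $\frac12\cos((R-r)\rho)-\frac12\cos((R+r)\rho+2\phi)$, and the second term gives a negligible integral. As $x\Psi(x)$ is bounded, replacing $(r/R)^q$ by $1$ costs $O(A_je^{-j})$. This proves the first claim.

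For the second claim, (6.2) holds with $\partial_R\mu_j$ and $\partial_RF$ in place of $\mu_j$ and $F$. On $S_j^*$,
$$
\partial_RF(\omega)=-|\omega|^{1-2s}h'(R|\omega|)+O(\lambda^{2s+q-1}).
$$
The computation for $F_1$ applies with $\rho\cos(R\rho+\phi)$ in place of $\sin(R\rho+\phi)$, and its error is $O(e^jA_j\varepsilon_j)$. ∎

*Proof of Lemma 4.2.* Define a finite-rank operator $\mathcal K$ on $L^2(\mathbb R^k)$ by
$$
\widehat{\mathcal Kv}(\xi)=\mathbf 1_{\{|\xi|\le1/\lambda\}}\,|\xi|^s(2\pi)^{-k}\int\hat\chi_\lambda(\xi-\omega)F(\omega)^{1/2}\hat v(\omega)\,\mathrm d\omega .
$$
Represent the data as grid values of $T_{\sqrt F}Y$, where $Y$ is white noise. In the notation of Lemma 6.1, $\bar Z_j(r)=X(\tilde B_j)$ with $\tilde B_j=\mathcal K^*T_{m_{j,r}}\mathcal K$. We compare $\tilde B_j$ with $B_j=\chi T_{m_{j,r}}\chi$.

Let $\pi_j=T_{\mathbf 1_{S_j}}$. For $\xi\in S_j$ and $\omega\in S_j^*$,
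$$
|\xi|^sF(\omega)^{1/2}=1+O\big(\varepsilon_j(1+|\xi-\omega|)\big).
$$
The Fourier kernel of $\pi_j(\mathcal K-\chi)$ is thus the sum of two parts. The first is $O(\varepsilon_j(1+|\xi-\omega|)|\hat\chi(\xi-\omega)|)$. The second comes from $\omega\notin S_j^*$ and from the error in (6.1), and has negligible $L^2$ norm because $\|F\|_{L^1}\lesssim1$. Schur's test and direct integration give
$$
\|\pi_j(\mathcal K-\chi)\|\lesssim\varepsilon_j,\qquad\|\pi_j(\mathcal K-\chi)\|_2\lesssim\varepsilon_je^{jk/2}.\tag{6.3}
$$
Since $T_{m_{j,r}}=\pi_jT_{m_{j,r}}\pi_j$ has norm $O(e^{-jk/2})$, we obtain
$$
\|\tilde B_j\|\lesssim e^{-jk/2},\qquad\|\tilde B_j-B_j\|_2\lesssim\varepsilon_j .
$$
By Lemma 6.4, $\|\tilde B_j\|_2\lesssim1$ and hence $\|\tilde B_j\|_3\lesssim e^{-jk/6}$. Choose $j_0$ such that $\sum_{j_0<j\le J}\|\tilde B_j\|\le1/2$. Lemma 6.1 and Markov's inequality give the first claim.

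In the critical case, (6.11) and $\kappa_{\chi^2}\le\kappa_\chi$ give $\|\sum_{\mathcal J}\tilde B_j\|_2^2\le4\kappa_\chi(r)n+O(\sqrt n)$. Therefore
$$
\log\mathbb E\exp\Big(\pm y\sum_{j\in\mathcal J}\bar Z_j(r)\Big)\le y^2\kappa_\chi(r)n+O(\sqrt n),
$$
and the second claim follows from Markov's inequality.

Finally, $\hat a=\|\pi_j\mathcal KY\|_{L^2}^2/\|\pi_j\chi\|_2^2$ for $j=\lfloor J/2\rfloor$, and $\|\pi_j\chi\|_2^2\asymp e^{jk}$. By (6.3), $\hat a$ has mean $1+O(\varepsilon_j)$ and variance $O(e^{-jk})$. Chebyshev's inequality gives the third claim. ∎

*Proof of Proposition 4.3.* Choose $\chi$ close to $\mathbf 1_D$, $y$ close to $1$ and $\epsilon$ small, so that $y_\pm=y(1\pm\epsilon)$ satisfy $y_+<1$ and $y_-^2\min_\Theta\kappa_\chi>\gamma$. In the critical case $A_j=1$ and $\Psi(x)=\mathbf 1_{\{|x|\le1\}}+O(|x|\wedge|x|^{-1})$. Lemma 4.1 therefore gives
$$
\sum_{J-n<j\le J}\mu_j(r,R)=2\kappa_\chi(r)\,\#\{J-n<j\le J:\ e^j|r-R|\le1\}+O(1).\tag{6.4}
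$$

If $|r-R|\le e^{-J}$, the count equals $n$. On $\Omega_J$, (4.1) then forces $|\sum\bar Z_j(r)|\ge2(1-y_+)\kappa_\chi(r)n-O(1)$. Applying Lemma 4.2 and summing over $n\ge n_0$ proves (4.2).

If $|r-R|\ge e^{n-J}$, then $n\le J+O(1)$. Hence $n'=n\wedge\lfloor J-\sqrt J\rfloor$ satisfies $n'\ge n_0$ and $n'=n-O(\sqrt n)$. For $n'$ the count in (6.4) is zero. If $\mathfrak n(r)<n_0$, then (4.1) fails for $n'$, so $\sum\bar Z_j(r)\ge2y_-\kappa_\chi(r)n'-O(1)$ on $\Omega_J$. Lemma 4.2 now gives (4.3). ∎

*Proof of Theorem 4.4.*

*Step 1 (Upper bound for $2k=d+2$).* Apply Proposition 4.3 with $1<\gamma<\min_\Theta\kappa$, and let $\hat R_\lambda$ minimise $\mathfrak n$ over $\mathcal G_J$. Some point of $\mathcal G_J$ is within $e^{-J}$ of $R$, and $O(e^n)$ points satisfy $e^{n-J}\le|r-R|<e^{n+1-J}$. Consequently
$$
P_{1,R}(|\hat R_\lambda-R|\ge e^{n_0-J})\lesssim e^{-J/2}+e^{-cn_0}+\sum_{n\ge n_0}e^{(1-\gamma)n}.
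$$
This proves the claim, since $e^{-J}\asymp\lambda=\lambda^{k-d/2}$.

*Step 2 (Upper bound for $2k>d+2$).* Choose $\chi$ with $\kappa_\chi>0$ on $\Theta$. By Lemmas 4.1 and 4.2 and a union bound, for any given $j\in(j_0,J]$ we have, with probability $1-O(e^{-2J})$,
$$
V_j(r):=\frac{Z_j(r)}{2A_j\kappa_\chi(r)}=\Psi(e^j(R-r))+O(\varepsilon_j+J/A_j)\qquad\text{for all }r\in\mathcal G_J.\tag{6.5}
$$
Take $j=J-j_1$ with a large constant $j_1$, so that $\varepsilon_j\le e^{-j}+e^{-j_1}$ is small. Since $\sup_{|x|\ge1/8}\Psi(x)<\Psi(0)$, the maximiser $\tilde r$ of $V_j$ over $\mathcal G_J$ satisfies $|\tilde r-R|\le e^{-j}/8$ on the event (6.5), for large $J$.

Put $r_\pm=\tilde r\pm e^{-j}/4$ and
$$
\varrho(R')=\frac{\mu_j(r_+,R')}{\mu_j(r_-,R')},\qquad|R'-\tilde r|\le e^{-j}/8 .
$$
The even function $\Psi$ satisfies $\Psi>0$ and $\Psi'<0$ on $[1/8,3/8]$, because $3e/8<\pi/2$. If $j_1$ is large, Lemma 4.1 gives $\mu_j(r_\pm,R')\asymp A_j$ and $\varrho'\gtrsim e^j$ on the domain of $\varrho$.

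Let $\hat R_\lambda$ minimise $|\varrho(R')-Z_j(r_+)/Z_j(r_-)|$. Only boundedly many points of $\mathcal G_J$ lie within $e^{-j}/8$ of $R$, so Lemma 4.2 gives $\bar Z_j(r_\pm)=O_P(1)$. Hence $Z_j(r_+)/Z_j(r_-)=\varrho(R)+O_P(A_j^{-1})$, and
$$
\hat R_\lambda-R=O_P(e^{-j}A_j^{-1})=O_P(\lambda^{k-d/2}).
$$

*Step 3 (Lower bound).* In the notation of Lemma 6.2, let $\mathcal P$ be the orthogonal projection onto the span of $\psi_{x_1},\dots,\psi_{x_N}$. By (6.9), the data are a fixed linear image of a centred Gaussian vector on this span with covariance $\mathcal P\Sigma_{f_R}\mathcal P$. These covariances are bounded above and below, uniformly in the design. The Kullback–Leibler divergence between $R$ and $R'$ is therefore $O(\|\mathcal P\Sigma_{f_R-f_{R'}}\mathcal P\|_2^2)$.

By Proposition 2.1, $(f_R-f_{R'})/\hat\psi^2$ has $L^1$ norm $O(|R-R'|)$ on the unit ball and is $O(|R-R'||\xi|^{1-q})$ outside it. Split it at $|\xi|=1$ and at $|\xi|=\Lambda:=N^{1/k}$. Apply the $L^1$, $L^2$ and $L^\infty$ bounds in (6.10) to the three parts, using $\operatorname{rank}\mathcal P\le N$ for the last one:
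$$
\|\mathcal P\Sigma_{f_R-f_{R'}}\mathcal P\|_2\lesssim|R-R'|\big(1+\Lambda^{k/2+1-q}+\sqrt N\Lambda^{1-q}\big)\lesssim|R-R'|\,N^{1-d/(2k)}.
$$
The divergence is thus bounded for two points of $\Theta$ at distance of order $N^{-(1-d/(2k))}$. Le Cam's two-point method [21, Theorem 2.2] concludes the proof. ∎

### 6.4 Proofs for Section 5

We use the grids $\lambda=e^{-J-2}$ for $J\in\mathbb N$. In the setting of Proposition 4.3, we call a cell $\Delta$ of generation $J$ *accepted* if it meets $\Theta$ and its point $r_\Delta\in\mathcal G_J$ satisfies $\mathfrak n(r_\Delta)<\lceil\sqrt J\rceil$. By Lemma 4.2, (4.2) and the Borel–Cantelli lemma, almost surely for all large $J$,
$$
\Omega_J\text{ holds, and the cell containing $R$ is accepted if }R\in\Theta.\tag{6.6}
$$

*Proof of Theorem 5.1.* Let $\Theta$ be compact. Assume $\Theta\subset(0,\operatorname{diam}D)$ if $2k>d+2$, and $\dim_{\mathrm H}\Theta<\min_\Theta\kappa$ if $2k=d+2$. It suffices to construct an estimator with $\hat R_\Theta=R\mathbf 1_\Theta(R)$ almost surely for *every* $R>0$. Indeed, $\sup_i\hat R_{\Theta_i}$ then recovers a countable union, and the choice $\Theta=\{R\}$ proves singularity.

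*Case 1 ($2k>d+2$).* The derivation of (6.5) applies to this $\Theta$ and to every $R>0$. With $j=\lfloor J/2\rfloor$, it shows that almost surely $\max_{\mathcal G_J}V_j\to\Psi(0)\mathbf 1_\Theta(R)$, and that the maximisers converge to $R$ if $R\in\Theta$. Let $\hat R_\Theta$ be the limit superior of the maximisers if the maxima have a positive limit, and $0$ otherwise.

*Case 2 ($2k=d+2$).* Take $\dim_{\mathrm H}\Theta<\gamma<\min_\Theta\kappa$. For each $l$, cover $\Theta$ by cells of generations at least $l$ that meet $\Theta$ and satisfy $\sum|\Delta|^\gamma\le2^{-l}$. Enumerate all these cells as $\Delta_1,\Delta_2,\dots$. Then $\sum_i|\Delta_i|^\gamma<\infty$, and every point of $\Theta$ lies in infinitely many $\Delta_i$.

Fix $\eta>0$. If $\Delta_i$ has large generation $J$ and $|r_{\Delta_i}-R|\ge\eta$, then (4.3) shows that it is accepted on $\Omega_J$ with probability $O(|\Delta_i|^\gamma)$. Almost surely, only finitely many such cells are accepted. If $R\in\Theta$, infinitely many $\Delta_i$ are accepted by (6.6). Hence
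$$
\hat R_\Theta=\limsup_{i\to\infty}\,r_{\Delta_i}\mathbf 1\{\Delta_i\text{ is accepted}\}
$$
has the required property. ∎

*Proof of Proposition 5.2.* Choose $\gamma$ with $\max_{\operatorname{supp}\nu}\kappa<\gamma<\delta-\alpha$. Necessarily $\delta\le1$, so $\gamma<1$. Since $|\partial D|=0$, there are $\epsilon\in(0,1)$ and $\chi\in C_c^\infty(\mathbb R^k)$ such that $0\le\chi\le1$, $\chi=1$ near $\bar D$, and
$$
\tilde\kappa:=\kappa_{\chi^2}\le\gamma-\epsilon\quad\text{on }\operatorname{supp}\nu .
$$
In contrast to Section 4, the taper now covers the window. All radii below lie in $\operatorname{supp}\nu$. Choose $j_0$ with $\sum_{j>j_0}\|m_{j,r}\|_{L^\infty}\le1/4$ for all of them, and set
$$
B_{\le J}(r)=\sum_{j_0<j\le J}\chi T_{m_{j,r}}\chi,\qquad m_r=\sum_{j>j_0}m_{j,r},\qquad B(r)=\chi T_{m_r}\chi .
$$
By Lemma 6.4, the Schatten $3$-norms of these operators are uniformly bounded.

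*Step 1 (Reduction to perturbed white noise).* Take $\psi$ from Lemma 6.2 with support so small that $\chi\psi_x=\psi_x$ for all $x\in D$. Let $D_0\subset D$ be countable and dense. By continuity of the paths, each $\mathcal L_n$ is a measurable function of the values on $D_0$. Choose an orthonormal basis of $L^2(\mathbb R^k)$ in which each $\psi_x$, $x\in D_0$, has a finite expansion. We realise Gaussian linear processes $Y$ on $L^2(\mathbb R^k)$ through their coordinates in $\mathbb R^{\mathbb N}$.

Let $Q$, $Q_r$ and $Q_r'$ be the centred Gaussian laws with covariances $\mathrm{Id}$, $(\mathrm{Id}-B(r))^{-1}$ and $\mathrm{Id}+B(r)$. The last two differ by $B(r)^2(\mathrm{Id}-B(r))^{-1}$. This operator is Hilbert–Schmidt because $\|B(r)\|_4\le\|B(r)\|_3<\infty$, so $Q_r$ and $Q_r'$ are equivalent.

Under $Q_r'$, the field $x\mapsto Y(\psi_x)$ on $D$ has spectral density $\hat\psi^2(1+m_r)$. By (2.2), $f_r/\hat\psi^2-1-m_r$ is locally integrable and is $O(|\xi|^{-k/2-1})$ at infinity. By Lemma 6.2, the law of $(Y(\psi_x))_{x\in D_0}$ under $Q_r$ is thus equivalent to that of $(u(t,x))_{x\in D_0}$ under $P_{1,r}$.

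The assertion concerns null sets for each fixed radius. By the Borel–Cantelli lemma, it therefore suffices to find $c>0$ such that
$$
\int Q_r(r\in\mathcal L)\,\nu(\mathrm dr)\lesssim e^{-cn}\tag{6.7}
$$
for all $n>j_0$ and all measurable lists $\mathcal L=\mathcal L(Y)$ of at most $Ce^{\alpha n}$ cells of generation $n$. We may assume that these cells meet $\operatorname{supp}\nu$, so $\mathcal L$ takes finitely many values.

*Step 2 (Truncation).* Let $X_i(r)=X(B_{\le i}(r))$, in a jointly measurable version. For $J\ge n$ define
$$
L_J(r)=\frac{e^{X_J(r)}}{\mathbb E_Qe^{X_J(r)}},\qquad G(r)=\{X_i(r)\le(2\tilde\kappa(r)+\epsilon)i\ \text{ for all }n\le i\le J\}.
$$
By Lemma 6.1, $Q_{r,J}:=L_J(r)Q$ is centred Gaussian with covariance $(\mathrm{Id}-B_{\le J}(r))^{-1}$. For $\tau\in[0,1]$ and $j_0<i\le J$, Lemmas 6.1 and 6.4 give
$$
\log\mathbb E_Qe^{X_J(r)+\tau X_i(r)}=\tilde\kappa(r)\big(J+(2\tau+\tau^2)i\big)+O(1).
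$$
Markov's inequality with $\tau=\epsilon/2$, together with $\tilde\kappa\le1$, yields
$$
Q_{r,J}(G(r)^c)\lesssim\sum_{i\ge n}e^{(\tau^2-\tau\epsilon)i}\lesssim e^{-\epsilon^2n/4}.
$$

*Step 3 (Second moment).* Let $r\ne r'$ lie in the same cell of generation $n$. Put $i=J\wedge\lfloor\log(1/|r-r'|)\rfloor$, so that $i\ge n$. By (6.11), the Hilbert–Schmidt product of $B_{\le J}(r)-B_{\le i}(r)$ and $B_{\le J}(r')$ is $O(1)$. Hence
$$
\log\mathbb E_Qe^{X_J(r)-X_i(r)+X_J(r')}=\tilde\kappa(r)(J-i)+\tilde\kappa(r')J+O(1).
$$
Using $\mathbf 1_{G(r)}\le\exp((2\tilde\kappa(r)+\epsilon)i-X_i(r))$, we obtain
$$
\mathbb E_Q[L_J(r)L_J(r')\mathbf 1_{G(r)}]\lesssim e^{(\tilde\kappa(r)+\epsilon)i}\le|r-r'|^{-\gamma}.
$$
For cells $\Delta$ of generation $n$, let $M(\Delta)=\int_\Delta L_J(r)\mathbf 1_{G(r)}\,\nu(\mathrm dr)$. Since $\nu$ has no atoms and $\gamma<\delta$,
$$
\mathbb E_Q\sum_\Delta M(\Delta)^2\lesssim\iint_{|r-r'|\le e^{-n}}|r-r'|^{-\gamma}\,\nu(\mathrm dr)\,\nu(\mathrm dr')\lesssim e^{-(\delta-\gamma)n}.
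$$
Step 2 and the Cauchy–Schwarz inequality now give, uniformly in $J\ge n$,
$$
\int Q_{r,J}(r\in\mathcal L)\,\nu(\mathrm dr)\lesssim e^{-\epsilon^2n/4}+\mathbb E_Q\sum_{\Delta\in\mathcal L}M(\Delta)\lesssim e^{-\epsilon^2n/4}+e^{-(\delta-\gamma-\alpha)n/2}.\tag{6.8}
$$

*Step 4 (Passage to the limit).* Since $B_{\le J}(r)\to B(r)$ in operator norm, each finite-dimensional marginal of $Q_{r,J}$ converges in total variation to that of $Q_r$. Thus (6.8) implies (6.7) whenever $\mathcal L$ depends on finitely many coordinates. A general $\mathcal L$ coincides with such a list outside a set of arbitrarily small probability under $\int Q_r\,\nu(\mathrm dr)$. Replacing it by that list changes the left side of (6.7) by at most this probability. ∎

*Proof of Theorem 5.3.* The set in question is Borel. Suppose that its dimension exceeds $\gamma$. By Frostman's lemma [15, Theorem 8.8], it contains the compact support of a probability measure $\nu$ with $\nu(I)\lesssim|I|^\delta$ for some $\delta>\gamma$. Apply Proposition 5.2 with $\alpha=0$ and with $\mathcal L_n$ the single cell containing $\hat R$. It gives $P_{1,R}(\hat R=R)=0$ for $\nu$-almost every $R$, a contradiction. ∎

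*Proof of Corollary 5.4.* By convexity, the set $D\cap(D+r\theta)$ decreases in $r$. Hence $\kappa$ decreases strictly from $\infty$ to $0$ on $(0,\operatorname{diam}D)$. Theorem 5.1 applies to $(0,R_c]=\{\kappa>1\}\cup\{R_c\}$.

Suppose that a sequence of estimators is consistent on a set $\Theta\subset(R_c,\infty)$ of positive measure, which we may take to be compact. Under the uniform prior on $\Theta$, a subsequence converges to $R$ almost surely. Its limit superior equals $R$ almost surely under $P_{1,R}$ for almost every $R\in\Theta$. This contradicts Theorem 5.3 with $\gamma=\max_\Theta\kappa<1$. ∎

*Proof of Theorem 5.5.* By monotonicity it suffices to consider $\eta=e^{-n}$. Write $\Pi_n=\Pi([R-e^{-n},R+e^{-n}])$ and fix a compact interval $\Theta\subset(0,\infty)$.

Let $0<\alpha<1-\max_\Theta\kappa$. If $\Pi_n\ge e^{-\alpha n}$, then the cell of generation $n$ containing $R$ is equal or adjacent to a cell of posterior mass at least $e^{-\alpha n}/3$. There are at most $9e^{\alpha n}$ cells with this property. Proposition 5.2, with $\nu$ uniform on $\Theta$, shows that $\Pi_n<e^{-\alpha n}$ for all large $n$, almost surely on $\{R\in\Theta\}$.

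Now let $\alpha'>\alpha>(1-\min_\Theta\kappa)_+$. We claim that there are lists $\mathcal L_n$ of at most $e^{\alpha n}$ cells of generation $n$ that contain $R$ for all large $n$, almost surely for each $R\in\Theta$. If $\min_\Theta\kappa=0$, take all cells meeting $\Theta$. Otherwise, apply Proposition 4.3 with $(1-\gamma)_+<\alpha$. By (4.3), the expected number of accepted cells of generation $J$ on $\Omega_J$ is
$$
O\big(e^{\sqrt J}+Je^{(1-\gamma)_+J}\big).
$$
By Markov's inequality and the Borel–Cantelli lemma, at most $e^{\alpha J}$ cells are accepted for all large $J$. Together with (6.6) this proves the claim, after replacing oversized lists by the empty list.

Conditioning on the snapshot shows that the event $\{R\in\mathcal L_n,\ \Pi_n<e^{-\alpha'n}\}$ has probability at most $e^{(\alpha-\alpha')n}$. Hence $\Pi_n\ge e^{-\alpha'n}$ for all large $n$, almost surely on $\{R\in\Theta\}$.

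Both bounds hold simultaneously for all admissible rational exponents and all $\Theta$ with rational endpoints. The theorem follows from $\Pi_n\le1$ and the continuity of $\kappa$. ∎

### 6.5 Auxiliary results

Let $Y$ be white noise on the real space $L^2(\mathbb R^k)$, with law $Q$. For a symmetric Hilbert–Schmidt operator $B$ with eigenvalues $b_l$ and orthonormal eigenvectors $e_l$, set
$$
X(B)=\frac12\sum_lb_l\big(Y(e_l)^2-1\big).
$$
This is half the double Wiener integral of the kernel of $B$, so it is linear in $B$.

**Lemma 6.1.** *If $\|B\|\le1/2$, then $\log\mathbb E_Qe^{X(B)}=\frac14\|B\|_2^2+O(\|B\|_3^3)$. The probability measure proportional to $e^{X(B)}Q$ is centred Gaussian with covariance $(\mathrm{Id}-B)^{-1}$.*

*Proof.* Both statements factorise over the eigenvectors, and the logarithm equals $-\frac12\sum_l(b_l+\log(1-b_l))$. ∎

We use the Feldman–Hájek theorem in the following form [5, Chapter 6]. Two centred Gaussian measures on $\mathbb R^{\mathbb N}$ are equivalent if their covariances are bounded and boundedly invertible on $\ell^2$ and differ by a Hilbert–Schmidt operator. The next lemma applies it through a compactly supported kernel, a classical device [10, 18].

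**Lemma 6.2.** *There is a real even $\psi\in L^2(\mathbb R^k)$, supported in an arbitrarily small ball around $0$, such that $\hat\psi>0$ and $\hat\psi(\xi)=|\xi|^{-s}+O(|\xi|^{-M})$ at infinity for every $M$.*

*Let $\psi_x=\psi(\cdot-x)$ and let $H$ be the closed span of $\{\psi_x:x\in D\}$. For real even $f$ with $f/\hat\psi^2\in L^1+L^\infty$, let $\Sigma_f$ be the operator on $H$ with quadratic form $v\mapsto(2\pi)^{-k}\int|\hat v|^2f/\hat\psi^2$. Then*
$$
\langle\psi_x,\Sigma_f\psi_y\rangle_{L^2}=(2\pi)^{-k}\int e^{\mathrm i(x-y)\cdot\xi}f(\xi)\,\mathrm d\xi,\tag{6.9}
$$
$$
\|\Sigma_f\|\le\|f/\hat\psi^2\|_{L^\infty},\qquad\|\Sigma_f\|_2\lesssim\|f/\hat\psi^2\|_{L^1}\wedge\|f/\hat\psi^2\|_{L^2}.\tag{6.10}
$$
*If two such functions satisfy $f,\tilde f\gtrsim\hat\psi^2$ and $\Sigma_{f-\tilde f}$ is Hilbert–Schmidt, then the centred Gaussian fields with spectral densities $f$ and $\tilde f$ have equivalent laws on $D$.*

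*Proof.* Take a smooth real even function equal to $|\xi|^{-s}$ for $|\xi|\ge1$. Outside any neighbourhood of the origin, its inverse Fourier transform agrees with a Schwartz function (see, e.g., [9, Chapter 2]). Multiply that transform by an even smooth cutoff with small support that equals $1$ near $0$. This changes the Fourier transform by a Schwartz function, so the result is positive for large $|\xi|$. To make it positive everywhere, add a large multiple of an even test function with small support and positive Fourier transform. A Gaussian times a non-zero positive definite bump is such a function.

Identity (6.9) and the first bound in (6.10) are immediate. The elements of $H$ are supported in a fixed bounded set, and the convolution kernel of $T_m$ has supremum norm $O(\|m\|_{L^1})$ and $L^2$ norm $O(\|m\|_{L^2})$. This gives the second bound.

For the last claim, apply the Gram–Schmidt procedure to the $\psi_x$ with $x$ in a countable dense subset of $D$. On this subset, the two fields are images under the same map of Gaussian sequences with covariances $\Sigma_f$ and $\Sigma_{\tilde f}$. The Feldman–Hájek theorem applies. ∎

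**Lemma 6.3.** *Let $g\in C_c^\infty(\mathbb R^k)$ be real and even, let $\tau\ge0$ and put $m=|\cdot|^\tau m_{j,r}$ with $j\ge1$. Then*
$$
(2\pi)^{-k}(\hat g*m)(\omega)-g(r\omega/|\omega|)\,m(\omega)
$$
*is $O(e^{j(\tau-k/2-1)})$ on $S_j^*$. Outside $S_j^*$ it is $O((e^j+|\omega|)^{-M})$ for every $M$.*

*Proof.* Outside $S_j^*$, the distance from $\omega$ to $\operatorname{supp}m$ is $\gtrsim e^j+|\omega|$, and $\hat g$ is a Schwartz function.

For $\omega\in S_j^*$, restricting $\int\hat g(\eta)m(\omega-\eta)\,\mathrm d\eta$ to $|\eta|\le e^{j-3}$ causes a negligible error. On this set, the amplitude of $m$ changes by $O(|\eta|e^{j(\tau-k/2-1)})$ between $\omega$ and $\omega-\eta$. With $\theta=\omega/|\omega|$, we also have $|\omega-\eta|=|\omega|-\eta\cdot\theta+O(|\eta|^2e^{-j})$. We insert both approximations and extend the integral back to $\mathbb R^k$. The claim follows from $(2\pi)^{-k}\int\hat g(\eta)e^{\pm\mathrm ir\eta\cdot\theta}\,\mathrm d\eta=g(r\theta)$. ∎

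**Lemma 6.4.** *Let $\chi\in C_c^\infty(\mathbb R^k)$ be real and let $B_j(r)=\chi T_{m_{j,r}}\chi$. Then*
$$
\|B_j(r)\|\lesssim e^{-jk/2},\qquad\|B_j(r)\|_2\lesssim1,\qquad\|B_j(r)\|_3\lesssim e^{-jk/6}.
$$
*If $2k=d+2$, then uniformly over finite intervals $\mathcal J,\mathcal J'$ of positive integers,*
$$
\Big\langle\sum_{j\in\mathcal J}B_j(r),\sum_{j'\in\mathcal J'}B_{j'}(r')\Big\rangle=4\kappa_{\chi^2}(r)\,\#\{j\in\mathcal J\cap\mathcal J':\ e^j|r-r'|\le1\}+O(1).\tag{6.11}
$$

*Proof.* The norm bounds follow from $\|m_{j,r}\|_{L^\infty}\lesssim e^{-jk/2}$, $\|m_{j,r}\|_{L^2}\lesssim1$ and $\|B\|_3^3\le\|B\|\,\|B\|_2^2$.

Writing out the kernels and using Plancherel's theorem gives
$$
\langle B_j(r),B_{j'}(r')\rangle=(2\pi)^{-2k}\int(\hat g_{\chi^2}*m_{j,r})\,m_{j',r'} .
$$
For $\tau=0$, the error in Lemma 6.3 has $L^2$ norm $O(e^{-j})$. We pass to polar coordinates and expand the product of sines as in the proof of Lemma 4.1. With $w_j=w(e^{-j}\cdot)$, this gives
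$$
\langle B_j(r),B_{j'}(r')\rangle=4\kappa_{\chi^2}(r)\Big(\frac r{r'}\Big)^q\int_0^\infty w_j(\rho)w_{j'}(\rho)\cos((r-r')\rho)\,\frac{\mathrm d\rho}\rho+O(e^{-j}).
$$
The integral vanishes for $|j-j'|\ge2$. By symmetry, the error is therefore $O(e^{-(j\vee j')})$, which is summable over all pairs $(j,j')$.

For $|j-j'|\le1$, put $x_j=e^j|r-r'|$. Replacing the cosine by $\mathbf 1_{\{x_j\le1\}}$ costs $O(x_j\wedge x_j^{-1})$, which is again summable. Next, $\sum_{j'\in\mathcal J'}\int w_jw_{j'}\,\mathrm d\rho/\rho=\mathbf 1_{\mathcal J'}(j)$ for all but at most four values of $j$. Finally, $(r/r')^q=1+O(|r-r'|)$, while the count in (6.11) is at most $\log_+(1/|r-r'|)$. Replacing this factor by $1$ thus costs $O(1)$. ∎
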